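# Minimum Cost Flows in Series-Parallel Generalized Processing Networks: Tight Bounds on the Cost Curve

Claude

*Autonomous unpublished manuscript*

In a generalized processing network, each edge may carry at most a prescribed fraction, its *flow ratio*, of the flow that leaves its tail. Holzhauser, Krumke, and Thielen gave two fast maximum flow algorithms for such networks on two-terminal series-parallel graphs and asked whether their methods extend to minimum cost flows. For these graphs, we determine the worst-case number of linear pieces of the *cost curve*, which maps each flow value to its minimum cost. With at most $m$ edges, of which at most $q<m$ have a ratio below one, this number is

$$\bigl(\Theta(m/(q+1))\bigr)^{q+1}.$$

It is thus $\Theta(m^{q+1})$ for fixed $q$. Without a bound on $q$ it is $2^{\Theta(m)}$, even for ratios in $\{1/2,1\}$ and costs in $\{0,1,2\}$. Hence, augmenting along minimum cost flows and shrinking subgraphs to parallel edges both take exponential time. For the same ratios and costs, and capacities in binary, computing the minimum cost is $\mathcal P$-hard. We also characterize the series-parallel graphs on which minimum cost flows can always be built up without withdrawing flow.

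## 1 Introduction

Minimum cost flows in traditional series-parallel networks are simple. One repeatedly saturates a cheapest path, no flow is ever withdrawn, and the cost curve has at most $m$ pieces.

The generalized processing networks of Holzhauser, Krumke, and Thielen (2017) appear to share this simplicity. We refer to the presentation in Chapter 6 of Holzhauser (2016). On series-parallel graphs, a maximum flow can be found by $\mathcal O(m)$ augmentations that never withdraw flow (Theorem 6.31 there). It can also be found by shrinking subgraphs to parallel edges (Theorem 6.37). The chapter ends by asking whether its algorithms can be generalized to minimum cost flows.

We show how far these two approaches reach. The obstacle is the feature that distinguishes the model from earlier ones, namely that ratios are upper bounds. A cheap edge with ratio $1/2$ gains capacity as the total flow grows, so it can push a more expensive route out of a shared bottleneck. The flow on that route rises and then falls. A subnetwork on the route runs through its cost curve several times, and this effect can be nested.

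### 1.1 Previous Work

For traditional series-parallel networks, the greedy algorithm is due to Bein et al. (1985). Booth and Tarjan (1993) obtained a running time of $\mathcal O(m\log m)$, and Jain and Chandrasekharan (1993) placed the problem in $\mathcal{NC}$. On general graphs, the cost curve can have exponentially many pieces (Zadeh, 1973), and deciding the parity of the maximum flow value is $\mathcal P$-complete (Goldschlager et al., 1982).

Koene (1982) studied minimum cost flows with exact ratios. For ratios that are upper bounds, approximation schemes on acyclic graphs appear in Holzhauser (2016) and in Holzhauser and Krumke (2016). We know of no earlier bounds on the cost curve in the series-parallel case. For a single flow value, the problem is a linear program and hence solvable in polynomial time. Recent preprints give strongly polynomial algorithms for all linear programs (see Li et al., 2026), but we do not use them.

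Iterated folding is a known source of exponential behavior. Murty (1980) gave parametric linear programs with exponentially many pieces, and Gärtner et al. (2013) obtained the same effect from the Klee–Minty cube, with two variables per inequality. Our simplest example realizes the approximation of a parabola by iterated tent maps used by Yarotsky (2017). Our encoding of circuits adapts the proof by Helmbold and Mayr (1987) that list scheduling on two processors is $\mathcal P$-complete. The contributions here are the realization of many folds by one ratio constraint in a series-parallel network, the matching upper bound, and the description of the graphs on which folding can occur.

### 1.2 Outline

After the definitions in Section 2, we prove the lower bound on the number of pieces in Section 3 and the upper bound in Section 4. Section 5 identifies the responsible type of node, which we call a *fork*. If the ratios at every fork all equal one or sum to one, then $\mathcal O(m^2)$ augmentations without withdrawal suffice, and this bound is tight. Section 6 draws the algorithmic consequences and proves $\mathcal P$-hardness. Table 1 in Section 7 collects the results.

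## 2 Preliminaries

All graphs are directed and *two-terminal series-parallel*. They are built from single edges by series compositions $G_1\circ G_2$ and parallel compositions $G_1\mid G_2$, as recorded in a binary decomposition tree. The source is $s$, the sink is $t$, and $\delta^+(v)$ is the set of edges leaving $v$.

**Definition 2.1 (Network, flow, restricted edge):**
A *network* is such a graph $G=(V,E)$ with rational capacities $u_e\ge0$, costs $c_e$, and ratios $\alpha_e\in(0,1]$, where $\sum_{e\in\delta^+(v)}\alpha_e\ge1$ for all $v\neq t$. A *flow* is a vector $x\in\mathbb R^E$ that is conserved at all nodes except $s$ and $t$ and satisfies

$$0\le x_e\le u_e\quad\text{and}\quad x_e\le\alpha_e\sum_{e'\in\delta^+(v)}x_{e'}\qquad\text{for all }e=(v,w)\in E.$$

Its *value* is the outflow of $s$, and its *cost* is $\sum_e c_ex_e$. An edge is *restricted* if $\alpha_e<1$. ◁

**Definition 2.2 (Cost curve, piece):**
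Let $F_G$ be the maximum flow value. The *cost curve* $C_G(T)$ is the minimum cost of a flow of value $T$, and $+\infty$ if there is none. It is convex and piecewise linear on $[0,F_G]$, and $C_G(0)=0$. A *piece* is a maximal interval of positive length on which $C_G$ is finite and affine. By $B(m,q)$ we denote the largest number of pieces among networks with at most $m$ edges and at most $q$ restricted edges. ◁

## 3 Lower Bounds

The constructions in this section repeat one operation, which adds a single restricted edge.

**Definition 3.1 (Folding):**
Let $H$ be a network with source $s$ and sink $t$, let $r\ge1$ be an integer, and let $U,K>0$. The *$(r,U,K)$-folding* of $H$ has a new source $s'$, a new sink $t'$, and the following $2r+2$ new edges.

| Edge | Tail and head | Capacity | Cost | Ratio |
|---|---|---|---|---|
| $a$ | $(s',t)$ | $rU$ | $0$ | $1/2$ |
| $b$ | $(s',s)$ | $rU$ | $0$ | $1$ |
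| $e_i$ for $i=0,2,\dots,2r-2$ | $(t,t')$ | $U$ | $iK$ | $1$ |
| $e_i$ for $i=1,3,\dots,2r-1$ | $(s',t')$ | $U$ | $iK$ | $1$ |

The result is the series-parallel network

$$\Bigl(\bigl(a\mid(b\circ H)\bigr)\circ(e_0\mid e_2\mid\cdots\mid e_{2r-2})\Bigr)\mid e_1\mid e_3\mid\cdots\mid e_{2r-1}.\qquad◁$$

Let $D$ be the continuous function with $D(0)=0$ and slope $iK$ on $[iU,(i+1)U]$. Let $\tau(T)$ be half the distance from $T$ to the nearest multiple of $2U$. Thus $\tau$ oscillates between $0$ and $U/2$.

**Lemma 3.2:**
Suppose that $H$ has non-negative costs, that $F_H\ge U/2$, and that all slopes of $C_H$ on $[0,U/2]$ are at most $K$. Then its $(r,U,K)$-folding $H'$ satisfies $F_{H'}=2rU$ and

$$C_{H'}(T)=D(T)+C_H(\tau(T))\qquad\text{for }0\le T\le 2rU. \tag{1}$$

**Proof:** The edges entering $t'$ have total capacity $2rU$, so $F_{H'}\le 2rU$. Fix $T\in[jU,(j+1)U]$ with $0\le j<2r$. Distribute $T$ units by filling $e_0,e_1,\dots$ in this order, and let $\bar x_i$ be the amount on $e_i$. This costs $D(T)$, and the edges with even index receive $\bar y=T/2+\tau(T)$ units in total. Send $T/2$ units over $a$, and send $\tau(T)$ units over $b$ and through $H$ at minimum cost. This gives a flow whose cost is the right-hand side of (1).

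Now let $x$ be any flow of value $T$. Let $y$ be its total on the edges with even index, and put $\Delta=|y-\bar y|$. Since $\sum_i(x_{e_i}-\bar x_i)=0$, its cost on the edges $e_i$ equals

$$D(T)+K\sum_i(i-j)(x_{e_i}-\bar x_i)\ \ge\ D(T)+K\sum_{i\ne j}|x_{e_i}-\bar x_i|\ \ge\ D(T)+K\Delta .$$

The first inequality uses $\bar x_i=U$ for $i<j$ and $\bar x_i=0$ for $i>j$. For the second, note that the totals on the even and on the odd edges both deviate by $\Delta$, and one of these two classes does not contain $e_j$.

The ratio of $a$ gives $x_b=y-x_a\ge\tau(T)-\Delta$. The curve $C_H$ is non-decreasing, and its slopes on $[0,\tau(T)]$ are at most $K$. Hence the cost of $x$ inside $H$ is at least $C_H(\tau(T))-K\Delta$. Adding the two estimates proves (1). □

By (1), the slopes of $C_{H'}$ are the numbers

$$iK+(-1)^i\gamma/2, \tag{2}$$

where $0\le i<2r$ and $\gamma$ ranges over the slopes of $C_H$ on $[0,U/2]$. If every $\gamma$ lies in $[0,K)$, these numbers are pairwise distinct.

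**Theorem 3.3:**
For all $0\le q<m$, it holds that $B(m,q)\ge\left(\dfrac{m}{8(q+1)}\right)^{q+1}$. Ratios in $\{1/2,1\}$ suffice.

**Proof:** Put $\mu=m/(q+1)$. If $\mu<8$, a single edge proves the bound. Otherwise let $r=\lfloor\mu/2\rfloor-1$, so that $2r\ge\mu-4\ge\mu/2$.

Start with $2r$ parallel edges of capacity one, ratio one, and costs $1,\dots,2r$. Their cost curve has $2r$ pieces. Fold $q$ times, each time choosing $U=2F_H$ and $K$ larger than all slopes of the current network $H$. By (2), each folding multiplies the number of pieces by $2r$. The final network has $(2r)^{q+1}$ pieces, $q$ restricted edges, and at most $(q+1)(2r+2)\le m$ edges. □

For $r=1$, the costs do not need to grow.

**Theorem 3.4:**
For every $k\ge0$, there is a network $L_k$ with $4k+1$ edges, out-degrees at most three, ratios in $\{1/2,1\}$, and costs in $\{0,1,2\}$ whose cost curve has $2^k$ pieces.

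**Proof:** Let $L_0$ be a single edge with capacity and cost one. Let $L_k$ be the $(1,\,2\cdot4^{k-1},\,2)$-folding of $L_{k-1}$. By Lemma 3.2 and induction, $F_{L_k}=4^k$, and each slope $\gamma\in(0,2)$ is replaced by $\gamma/2$ and $2-\gamma/2$. The slopes of $C_{L_k}$ are therefore $(2j+1)/2^k$ for $0\le j<2^k$. □

Each of these pieces has length $2^k$, so $C_{L_k}(j2^k)=j^2$ for $j=0,\dots,2^k$.

## 4 A Matching Upper Bound

We next show that no arrangement of restricted edges beats Theorem 3.3 by more than a factor $2^{\mathcal O(q+1)}$. The idea is to treat the flows on the restricted edges at the source as additional parameters. We bound the complexity of the resulting multivariate function by an induction that may root the decomposition tree at any of its parameters.

A function $f\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *polyhedral* if its epigraph is a non-empty polyhedron.

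**Definition 4.1 (Cell):**
Two points $x,x'$ lie in the same *cell* of a polyhedral function $f$ if $\theta\mapsto f(x+\theta(x'-x))$ is finite and affine on an open interval containing $[0,1]$. The number of cells is $N(f)$. For a function that is identically $+\infty$ or takes the value $-\infty$, we put $N(f)=0$. ◁

The cells are the projections of the relative interiors of those faces of the epigraph that lie in the graph of $f$. They are therefore convex, finite in number, and partition the domain. A cost curve with $n$ pieces has $2n+1$ cells.

We use one standard fact from polyhedral duality (see Rockafellar, 1970, Sections 19 and 23, for background). The conjugate $f^*(\pi)=\sup_x(\langle\pi,x\rangle-f(x))$ is polyhedral, and

$$N(f^*)=N(f). \tag{3}$$

Indeed, the closures of the cells of $f$ are exactly the non-empty sets $\operatorname{argmin}_x(f(x)-\langle\pi,x\rangle)=\partial f^*(\pi)$. Two points in the domain of $f^*$ have the same subdifferential exactly if they lie in the same cell of $f^*$.

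**Lemma 4.2:**
For $i=1,2$, let $f_i(y,z_i)$ be a polyhedral function of a scalar $y$ and a vector $z_i$. Suppose that $N(f_i(\eta,\cdot))\le D_i$ for every $\eta\in\mathbb R$. Then $f(y,z_1,z_2)=f_1(y,z_1)+f_2(y,z_2)$ satisfies

$$N(f)\le N(f_1)\,D_2+D_1\,N(f_2).$$

**Proof:** Project each cell of $f_i$ onto the $y$-axis, which gives an interval. By Definition 4.1, distinct cells of $f_i$ meet the hyperplane $y=\eta$ in distinct cells of $f_i(\eta,\cdot)$. Thus every real number lies in the intervals of at most $D_i$ cells of $f_i$.

Each point in the domain of $f$ determines a cell of $f_1$ and a cell of $f_2$ whose intervals intersect. Two points that determine the same pair lie in the same cell of $f$. It suffices to count the intersecting pairs.

Choose a finite set $X$ that contains a common point of every such pair. Call the smallest point of $X$ in an interval its *anchor*. If two intervals form an intersecting pair, the larger of their anchors lies in both. The anchor of a cell of $f_1$ lies in at most $D_2$ intervals of $f_2$, and the anchor of a cell of $f_2$ lies in at most $D_1$ intervals of $f_1$. This gives the bound. □

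The following notion is a decomposition tree without a distinguished root.

**Definition 4.3 (Tree system, value function, weight list):**
A *tree system* is a tree with at least two leaves, all of whose inner nodes have degree three. Every tree edge carries a real variable. Each inner node imposes on its three variables either the *series constraint* $y=y_1=y_2$ or a *parallel constraint* $y=\pm y_1\pm y_2$ with fixed signs. Each leaf is either *free* or carries a polyhedral function of the variable on its edge. There are $p\ge1$ free leaves.

The *value function* $\Psi$ maps values at the $p$ free leaves to the infimum of the sum of the leaf functions under all constraints. The *weight list* $W$ consists of the number $N(f)$ for each leaf function $f$, together with $2(p-1)$ ones. ◁

Let $S_p(W)$ be the $p$-th elementary symmetric polynomial in the entries of $W$, with $S_0(W)=1$.

**Lemma 4.4:**
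Every tree system satisfies $N(\Psi)\le S_p(W)$.

**Proof:** We use induction on the number of leaves. Suppose there are two. If $p=1$, then $\Psi$ is the only leaf function. If $p=2$, then $\Psi$ is zero on a line and $+\infty$ elsewhere, so $N(\Psi)=1=S_2(1,1)$.

Now suppose there are more leaves. Choose a free leaf, with variable $y$, and let $y_1,y_2$ be the other variables at its neighbor. Delete the chosen leaf and split the neighbor into two free leaves. This gives two tree systems with fewer leaves and with value functions $\Psi_i(y_i,z_i)$, where $z_i\in\mathbb R^{p_i}$ and $p=p_1+p_2+1$. The weight list $W_i$ of system $i$ has $2p_i$ additional ones, so $W$ is the concatenation of $W_1$ and $W_2$.

We may assume that $\Psi$ is polyhedral, since otherwise $N(\Psi)=0$. Then both $\Psi_i$ are polyhedral, because a linear program that is unbounded for one right-hand side is unbounded for every feasible one. By induction,

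$$N(\Psi_i)\le S_{p_i+1}(W_i). \tag{4}$$

For $\lambda\in\mathbb R$, put $\Psi_i^\lambda(z_i)=\inf_{y_i}(\Psi_i(y_i,z_i)-\lambda y_i)$. We claim that

$$N(\Psi_i(\eta,\cdot))\le S_{p_i}(W_i)\quad\text{and}\quad N(\Psi_i^\lambda)\le S_{p_i}(W_i)\qquad\text{for all }\eta,\lambda\in\mathbb R. \tag{5}$$

For $p_i=0$, both functions are defined on a single point and have at most one cell. For $p_i\ge1$, turn the new free leaf of system $i$ into a leaf that carries a function. For the first inequality, take the function that is $0$ at $\eta$ and $+\infty$ elsewhere. For the second, take $y_i\mapsto-\lambda y_i$. Either function has one cell. The resulting system has $p_i$ free leaves, and its weight list is $W_i$ with a single one removed. Thus (5) follows from the induction hypothesis.

If the neighbor imposes a series constraint, then $\Psi(y,z_1,z_2)=\Psi_1(y,z_1)+\Psi_2(y,z_2)$, and we apply Lemma 4.2 to this sum. If it imposes $y=\varepsilon_1y_1+\varepsilon_2y_2$ with signs $\varepsilon_1,\varepsilon_2$, then

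$$\Psi^*(\lambda,\pi_1,\pi_2)=\Psi_1^*(\varepsilon_1\lambda,\pi_1)+\Psi_2^*(\varepsilon_2\lambda,\pi_2).$$

Here $\Psi_i^*(\lambda,\cdot)$ is the conjugate of $\Psi_i^\lambda$, and it is identically $+\infty$ if $\Psi_i^\lambda$ takes the value $-\infty$. By (3), the bounds (4) and (5) carry over to the conjugates, and we apply Lemma 4.2 to $\Psi^*$. In both cases,

$$N(\Psi)\le S_{p_1+1}(W_1)\,S_{p_2}(W_2)+S_{p_1}(W_1)\,S_{p_2+1}(W_2).$$

These are two distinct terms of the expansion $S_p(W)=\sum_jS_j(W_1)S_{p-j}(W_2)$, which completes the induction. □

**Lemma 4.5:**
A network $G$ with $m$ edges, $q$ of them restricted, satisfies

$$N(C_G)\le2^q\binom{3m+2q}{q+1}.$$

**Proof:** We use induction on $m$. A single edge is not restricted, and its cost curve has at most three cells. In general, let $q_0$ be the number of restricted edges in $\delta^+(s)$.

*The tree system.* Descend from the root of the decomposition tree into both children of each parallel composition and into the first child of each series composition. Treat the second child $H$ of each series composition encountered as a leaf. Such an $H$ contains all outgoing edges of its nodes other than its sink. It is therefore a network in its own right, with fewer edges than $G$. Attach the function $C_H$ to this leaf.

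The other leaves are the edges $e\in\delta^+(s)$. Attach to each the function that equals $c_ex$ on $[0,u_e]$ and $+\infty$ elsewhere. If $e$ is restricted, subdivide its tree edge by a node with a series constraint, and attach to that node a free leaf with variable $z_e$. Finally, attach a free leaf with variable $T$ to the root.

This is a tree system with $q_0+1$ free leaves. It expresses all constraints except the ratios at $s$, so

$$C_G(T)=\min\{\Psi(T,z):\ z_e\le\alpha_eT\text{ for all restricted }e\in\delta^+(s)\}.$$

*The ratios at the source.* For each $T\in[0,F_G]$, choose a minimizer $z(T)$. Label $T$ with the cell of $\Psi$ containing $(T,z(T))$ and with the set of tight inequalities.

Suppose that $T\neq T'$ have the same label. The segment between $(T,z(T))$ and $(T',z(T'))$ can then be extended slightly at both ends so that it stays feasible and $\Psi$ stays affine on it. On an open interval containing $T$ and $T'$, the convex function $C_G$ is thus bounded above by an affine function, with equality at the interior point $T$. The two functions must agree on that interval, so $T$ and $T'$ lie in the same cell. With Lemma 4.4, we obtain

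$$N(C_G)\le2^{q_0}N(\Psi)\le2^{q_0}S_{q_0+1}(W). \tag{6}$$

*The weights.* Assign a pair $(w_j,q_j)$ to each entry $W_j$ of $W$, where $j\ge1$:

- A subnetwork with $m'$ edges, $q'$ of them restricted, receives $(3m'+2q',q')$.
- An edge in $\delta^+(s)$ receives $(3,0)$.
- Each of the $2q_0$ additional ones receives $(1,0)$.

Then $\sum_jw_j=3m+2q$ and $\sum_{j\ge1}q_j=q-q_0$. We have $W_j\le2^{q_j}\binom{w_j}{q_j+1}$, by induction in the first case and directly in the others. Since also $\binom{w_j}{q_j}\ge1$,

$$S_{q_0+1}(W)\le2^{q-q_0}\sum_{|I|=q_0+1}\ \prod_{j\in I}\binom{w_j}{q_j+1}\prod_{j\notin I}\binom{w_j}{q_j}\le2^{q-q_0}\binom{3m+2q}{q+1}.$$

For the last step, partition a set of $3m+2q$ elements into blocks of sizes $w_j$. The summands count disjoint families of its subsets of size $q+1$. Substituting into (6) finishes the proof. □

**Theorem 4.6:**
For all $0\le q<m$,

$$\left(\frac{m}{8(q+1)}\right)^{q+1}\le B(m,q)\le\left(\frac{28\,m}{q+1}\right)^{q+1}.$$

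Without a bound on the number of restricted edges, the worst case is $2^{\Theta(m)}$.

**Proof:** The lower bounds are Theorems 3.3 and 3.4. The bound in Lemma 4.5 is non-decreasing in $m$ and $q$. Using $3m+2q\le5m$ and $\binom nk\le(\mathrm e n/k)^k$, it is at most $(10\mathrm em/(q+1))^{q+1}$, and $10\mathrm e<28$. For every $q\le m$, it is also at most $2^{6m}$. □

## 5 Augmenting without Withdrawal

Many restricted edges are harmless if they are suitably placed. In this section, we determine the graphs on which the greedy approach survives the introduction of costs.

**Definition 5.1 (Schedule):**
A *schedule* is a continuous map $T\mapsto x(T)$ on $[0,F_G]$ such that $x(T)$ is a minimum cost flow of value $T$ and every $x_e(T)$ is non-decreasing. It comes with a subdivision of $[0,F_G]$ into finitely many intervals, its *steps*, on each of which it is affine. ◁

A schedule has at least as many steps as the cost curve has pieces.

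**Definition 5.2 (Fork, tame network):**
A node $v$ is a *fork* if there are distinct edges $e_1,e_2,e_3\in\delta^+(v)$ and a node $w$ with the following property: every path to $t$ that starts with $e_1$ or $e_2$ visits $w$, while some path to $t$ that starts with $e_3$ avoids $w$.

A node is *ordinary* if its outgoing ratios all equal one. It is a *processing node* if they sum to one. A network is *tame* if every fork is ordinary or a processing node. ◁

Tame networks include all networks with out-degrees at most two and all bundles of parallel edges. They also include the traditional processing networks, which consist of ordinary nodes and processing nodes only.

**Theorem 5.3:**
Every tame network with $m$ edges has a schedule with at most $2m^2-1$ steps.

**Proof:** We use induction on $m$. A single edge needs at most one step. In a series composition, both parts are tame, and running their schedules simultaneously at most adds their numbers of steps.

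Otherwise, write $G=G_1\mid\dots\mid G_d$ with $d\ge2$, where each *branch* $G_i$ is an edge or a series composition. Let $G_i$ have $m_i$ edges, with $m_1$ largest. We define numbers $\alpha_i$ and turn the branches into tame networks as follows.

- If $s$ is not a fork, each branch has exactly one edge in $\delta^+(s)$. Let $\alpha_i$ be its ratio, and reset that ratio to one.
- If $s$ is an ordinary fork, let $\alpha_i=1$.
- If $s$ is a fork and a processing node, let $\alpha_i$ be the sum of the ratios of the edges of $G_i$ in $\delta^+(s)$. Divide these ratios by $\alpha_i$.

In each case, a flow of value $T$ in $G$ is the same as a choice of flows in the branches whose values $y_i$ satisfy $\sum_iy_i=T$ and $y_i\le\alpha_iT$. By induction, branch $i$ has a schedule with $n_i\le2m_i^2-1$ steps.

Sort all these steps by their cost per unit of flow, keeping the order within each branch. For a given $T$, only the first $\alpha_iT$ units of the schedule of branch $i$ are available. Taking the first $T$ available units in the sorted order is optimal and defines continuous functions $y_i(T)$.

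Split the sorted list into *runs*, that is, maximal blocks of steps from one branch. There are at most $1+2\sum_{i\ge2}n_i$ runs. Fix a run, say of branch $j$. Let $g_i$ be the total length of the steps of branch $i$ up to the end of this run. The list up to that point suffices for the value $T$ exactly if

$$\sum_i\min\{\alpha_iT,g_i\}\ge T.$$

By concavity, these values of $T$ form an interval starting at $0$. The runs therefore correspond to consecutive, possibly degenerate, intervals of $T$. On the interval of the fixed run, if it has positive length,

$$y_i(T)=\min\{\alpha_iT,g_i\}\quad(i\ne j),\qquad y_j(T)=T-\sum_{i\ne j}\min\{\alpha_iT,g_i\}. \tag{7}$$

The functions $y_i$ with $i\ne j$ are non-decreasing. The expression for $y_j$ is convex on $[0,\infty)$ and vanishes at $0$. For $0<T<T'$ in the interval, this gives $y_j(T')\ge(T'/T)\,y_j(T)\ge y_j(T)$. Hence, evaluating the schedule of each branch at $y_i(T)$ gives minimum cost flows that are non-decreasing in $T$.

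Cut $[0,F_G]$ between the intervals of the runs, and wherever some $y_i$ first reaches the end of a step of branch $i$. Between consecutive cuts, every $y_i$ stays within one step and is affine by (7). The number of steps is thus at most

$$1+n_1+3\sum_{i\ge2}n_i\ \le\ 2m_1^2+6\sum_{i\ge2}m_i^2-3(d-1)\ \le\ 2m^2-1.$$

The last inequality uses $m^2\ge m_1^2+\sum_{i\ge2}(m_i^2+2m_1m_i)$ and $m_1\ge m_i$. □

The linear bound known for maximum flows cannot be retained, even without forks.

**Theorem 5.4:**
For infinitely many $m$, there is a network with $m$ edges and out-degrees at most two whose cost curve has at least $m^2/27$ pieces.

**Proof:** Let $\lambda>1$, and let $H$ be a network with $n$ pieces whose right endpoints form a geometric progression with quotient $\lambda^4$. Scale the capacities so that the first endpoint is $1$. Take a second copy of $H$ with all capacities multiplied by $\lambda^2$. Put an edge of ratio $\lambda/(1+\lambda)$ and capacity $\lambda^2F_H$ in front of each copy, and compose the two branches in parallel. The first new edge has cost $0$. The second has a cost $\varepsilon>0$ that is smaller than every gap between slopes of $C_H$.

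The ratio constraints read $y_1\le\lambda y_2$ and $y_2\le\lambda y_1$. When sorted by slope, the $2n$ pieces alternate between the branches, and the $j$-th one ends at $\lambda^{2j-2}$. We apply (7) with pieces in place of steps. The first piece alone supports no positive flow.

For $j\ge2$, consider the interval of the $j$-th piece, and list the flow in its branch second. The pair of branch flows first moves along a ray from the origin to $(\lambda^{2j-4},\lambda^{2j-5})$. It then moves to $(\lambda^{2j-4},\lambda^{2j-3})$, where the interval ends. During the first move, the slope of the cost lies strictly between the slopes of pieces $j-1$ and $j$. During the second, it equals the slope of piece $j$.

The new cost curve therefore has $4n-2$ pieces. Their right endpoints are $(1+\lambda)\lambda^i$ for $i=-1,\dots,4n-4$, a geometric progression with quotient $\lambda$.

Start from a single edge and apply this operation $k$ times, with $\lambda=2^{4^{k-i}}$ in round $i$. The result has $m=3\cdot2^k-2$ edges and $(4^k+2)/3\ge m^2/27$ pieces. □

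**Theorem 5.5:**
A series-parallel graph has a schedule for every choice of capacities, costs, and ratios if and only if it has no fork. If it has a fork, one restricted edge suffices to rule out a schedule.

**Proof:** Without forks, Theorem 5.3 applies. Otherwise, let $v,w,e_1,e_2,e_3$ be as in Definition 5.2. Choose the following paths:

- a path from $s$ to $v$;
- paths $P_1,P_2$ from $v$ to $w$ that start with $e_1,e_2$;
- a path from $w$ to $t$, whose first edge we call $h$;
- a path $P_3$ from $v$ to $t$ that starts with $e_3$ and avoids $w$.

The path $P_3$ meets $P_1$ and $P_2$ only in $v$, since otherwise $e_1$ or $e_2$ would start a path to $t$ that avoids $w$.

Give $h$ capacity $2$, all other chosen edges capacity $4$, and the remaining edges capacity $0$. Let $e_2$ cost $1$, let $e_3$ cost $2$, and let all other costs be zero. Let $e_1$ have ratio $1/2$, and let all other ratios be one.

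For $T\le4$, the flows $x_1,x_2,x_3\ge0$ on $e_1,e_2,e_3$ are constrained exactly by $x_1+x_2+x_3=T$, $x_1\le T/2$, and $x_1+x_2\le2$. The unique optimum is $(1,1,0)$ for $T=2$ and $(2,0,2)$ for $T=4$. The flow on $e_2$ must decrease, so no schedule exists. □

## 6 Complexity

We first apply the bounds to the two approaches for series-parallel graphs described in Section 1. Call an augmenting algorithm *optimality-preserving* if it starts with the zero flow and moves along line segments consisting of flows that have minimum cost for their value. The successive shortest path algorithm is the traditional example. Such an algorithm may use arbitrary directions and may withdraw flow.

**Corollary 6.1:**
The networks $L_k$ of Theorem 3.4, which have $4k+1$ edges, have the following properties.

1. Every optimality-preserving algorithm needs at least $2^k$ augmentations to reach a maximum flow in $L_k$.
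2. Every tame network with the same cost curve as $L_k$ has at least $2^{(k-1)/2}$ edges. This applies in particular to bundles of parallel edges with arbitrary ratios.

**Proof:** The cost curve is affine on the range of values covered by one augmentation, and these ranges must cover $[0,4^k]$. This proves the first statement. By Theorem 5.3, a tame network with $m'$ edges and $2^k$ pieces satisfies $2(m')^2\ge2^k$, which proves the second. □

The corollary concerns methods that trace or store the whole curve. Our last result concerns a single flow value and arbitrary methods. As in Goldschlager et al. (1982), we state it for a parity question.

INSTANCE: A network and a feasible integral flow value $T$, with all numbers in binary.

QUESTION: Is the minimum cost of a flow of value $T$ an odd integer?

**Theorem 6.2:**
This problem is $\mathcal P$-complete under logspace reductions, even for series-parallel networks with integral capacities, out-degrees at most three, ratios in $\{1/2,1\}$, and costs in $\{0,1,2\}$.

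**Proof:** Membership in $\mathcal P$ follows from linear programming. We reduce from the NOR circuit value problem, which is $\mathcal P$-complete (Greenlaw et al., 1995). Its input consists of gates $1,\dots,\ell$, each the NOR of at most two distinct earlier gates. A gate without inputs is true. The question is whether gate $\ell$ is true.

*From circuits to absolute differences.* To *apply* a number $p$ to $z$ means to replace $z$ by $|z-p|$. For $0\le A\le R$, applying $(R-A)/2$ and then $(R+A)/2$ has the effect

$$z\mapsto z+A\quad\text{if }0\le z\le (R-A)/2,\qquad z\mapsto z-R\quad\text{if }z\ge R. \tag{8}$$

Add a dummy gate $\ell+1$ whose only input is gate $\ell$. Put $R_j=8^{\ell+1-j}$, and let $A_j\le R_j/7$ be the sum of $R_i$ over the gates $i$ that read gate $j$. Start with $z=0$. For $j=1,\dots,\ell$, apply the four numbers

$$(R_j-A_j)/2,\qquad(R_j+A_j)/2,\qquad R_j/2,\qquad R_j/2.$$

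We claim that $z=\sum_{i\ge j}d_iR_i$ before round $j$, where $d_i\in\{0,1,2\}$ counts the true inputs of gate $i$ among the gates $1,\dots,j-1$. This holds for $j=1$. In round $j$, write $z=d_jR_j+\rho$ with $0\le\rho\le2R_j/7$. We use (8) with $A=A_j$ for the first pair of numbers and with $A=0$ for the second.

- If $d_j=0$, gate $j$ is true. The first pair gives $\rho+A_j\le3R_j/7$, which the second pair leaves unchanged.
- If $d_j=1$, gate $j$ is false. The first pair gives $\rho$, which the second pair leaves unchanged.
- If $d_j=2$, gate $j$ is false. Each pair subtracts $R_j$, which gives $\rho$.

This proves the claim. The final number is $1$ if gate $\ell$ is true and $0$ otherwise.

*From absolute differences to networks.* Let $k=4\ell$, and name the applied numbers $p_k,\dots,p_1$ in the order of their application. Put $z_k=0$ and $z_{i-1}=|z_i-p_i|$. All $p_i$ and $z_i$ are multiples of $1/2$ in $[0,R_1]$. Define the integers

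$$M_i=2^i(R_1+p_1+\dots+p_i),\qquad U_i=2M_{i-1},\qquad T_i=M_i-2^iz_i.$$

Then $0\le T_i\le M_i$, and $M_i=U_i+2^ip_i\le2U_i$ for $i\ge1$.

Let $H_0$ be a single edge of capacity $M_0$ and cost one, and let $H_i$ be the $(1,U_i,2)$-folding of $H_{i-1}$. Lemma 3.2 applies at every level, because $F_{H_i}\ge M_i=U_{i+1}/2$ and all slopes stay in $[0,2]$ by (2). At level $i$,

$$\tau(T_i)=\frac{U_i-|T_i-U_i|}{2}=M_{i-1}-2^{i-1}|p_i-z_i|=T_{i-1}.$$

Since $T_k=M_k$, repeated use of (1) gives

$$C_{H_k}(M_k)=R_1-z_0+2\sum_{i=1}^k\max\{0,\,T_i-U_i\}.$$

As $R_1$ is even, this integer is odd exactly if gate $\ell$ is true. The instance $(H_k,M_k)$ is obtained from the circuit by shifts, subtractions, and iterated additions, so it can be computed in logarithmic space. □

Unless $\mathcal P=\mathcal{NC}$, the $\mathcal{NC}$ algorithm for traditional series-parallel networks therefore has no counterpart once the ratio $1/2$ is allowed.

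## 7 Conclusion

Augmentation without withdrawal extends from maximum flows to minimum cost flows on tame networks, where the worst-case number of steps rises from linear to quadratic. On general series-parallel networks, neither optimality-preserving augmentation nor shrinking to parallel edges extends efficiently. Table 1 summarizes the bounds.

| Series-parallel networks with at most $m$ edges | Worst-case number of pieces | Does a schedule always exist? |
|---|---|---|
| No restricted edge | $\Theta(m)$ (Bein et al., 1985) | Yes |
| Tame | $\Theta(m^2)$ (Theorems 5.3, 5.4) | Yes (Theorem 5.3) |
| At most $q<m$ restricted edges | $(\Theta(m/(q+1)))^{q+1}$ (Theorem 4.6) | No, for $q\ge1$ and $m\ge4$ (Theorem 5.5) |
| All | $2^{\Theta(m)}$ (Theorems 3.4, 4.6) | No, for $m\ge4$ |

Table 1: Cost curves and schedules in series-parallel generalized processing networks.

Two questions remain open. Our lower bound uses one fork for each restricted edge, and we do not know whether Theorem 4.6 has an analogue that counts only the forks violating tameness. Also, Theorem 6.2 shows that computing the minimum cost is $\mathcal P$-hard, but it does not settle whether comparing this cost with a given budget is $\mathcal P$-hard.
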